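# Multi-Source Conditional Generative Learning without Overlap or Separation: The Minimax Risk for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax Wasserstein risk of learning a conditional generator from a target sample and a fixed number of sources. The covariate distributions are arbitrary, a reliable source matches the target only on average, and the reliable set is unknown. For every configuration of designs, sample sizes and tolerances, the risk is the sum of two explicit moduli, one for estimation and one for selection. The bounds match up to constants for Wasserstein-Lipschitz conditional laws in response dimension at least three. They match up to logarithms in lower dimensions and under total variation smoothness. This sharpens the main theorem of Zhu, Zhang and Ren (2025) and removes its separation condition. It also shows that pooling the reliable samples can be polynomially suboptimal, even when they are known.

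## 1 INTRODUCTION

A conditional generator produces draws from the law of a response $Y\in\mathbb R^q$ given a covariate $X$. Learning one takes many observations, so it is natural to compress $X$ to a representation $Z\in\mathbb R^r$ and to borrow samples from other domains. Those domains may cover different values of $Z$, their conditional laws may drift from that of the target, and some may be unrelated to it.

Zhu et al. (2025) study this problem. They assume that the target law of $Y$ given $Z$ is Lipschitz in total variation and in Wasserstein distance, that reliable sources lie within a prescribed tolerance of it on average, and that outlier sources are separated from it. Their main result, Theorem 5.2, states an error bound of order $n_0^{-1/(r+q)}$ when the reliable set is unknown, where $n_0$ is the target sample size. This order does not improve as the sources grow, and no lower bound is given.

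No single exponent can describe what the sources contribute. The drift of a source is averaged under its own design, so it can be large where that source has little data. Whether this matters depends on what the other domains cover. The same geometry decides whether one domain can be used to check another.

We characterize the risk for each configuration. Our contributions are the following.

- For known tolerances $h=(h_1,\dots,h_T)$, we identify the minimax risk with an explicit modulus $\Omega(h)$. For integrated loss, the constants do not depend on the number $T$ of sources.
- When $h$ is only known to lie in a finite set $\mathcal H$, as happens when the reliable set is unknown, we prove that for fixed $T$ the minimax risk is of order
$$\max_{h\in\mathcal H}\Omega(h)+\max_{h,h'\in\mathcal H}\omega(h\vee h'),$$
where $\omega$ is a second explicit modulus. This holds for every $L^p$ loss and every evaluation measure, with the logarithmic qualifications stated in the abstract.
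- We construct an estimator that knows neither the designs nor the tolerances. Under the smoothness assumed by Zhu et al., it attains the exponent $1/\max(r+2,q)$ even when no source helps.

**Notation.** We write $|\cdot|$ for the supremum norm and $B(z,\rho)$ for its closed balls. The 1-Wasserstein distance is $W$, total variation is TV, and $\|\sigma\|_{KR}=\sup_{\mathrm{Lip}(f)\le1}\int f\,d\sigma$ for a signed measure of mass zero. Dyadic cubes of each side length form a partition of the unit cube, and $\ell_D$ is the side of $D$. The symbol $\vee$ denotes the coordinatewise maximum. Unless stated otherwise, $c,C>0$ depend only on $r$, $q$ and the Lipschitz constant $L$ below.

## 2 RELATED WORK

**Conditional distribution estimation.** For one sample and $q\ge3$, Bénézet et al. (2024) obtain the rate $n^{-1/(r+q)}$ for Wasserstein-Lipschitz kernels. Park et al. (2026) prove that it is minimax over all covariate laws and find the exact logarithm at $q=2$. Faster rates under stronger smoothness are due to Tang and Yang (2025) and, for joint laws with TV-Lipschitz kernels, Bartl and Eckstein (2025). The one-sample exponent $1/\max(r+2,q)$ is formally the case of the Tang–Yang rate with no smoothness in $y$. Cheng et al. (2025) and Huang and Huang (2026) study the transfer of representations for conditional diffusions and flows.

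**Covariate shift and posterior drift.** The closest antecedent of $\Omega$ is the spread function of Schmidt-Hieber and Zamolodtchikov (2022). It gives local rates for univariate regression without drift, under a doubling condition. Kpotufe and Martinet (2021), Zhou and Yang (2025), Zamolodtchikov (2026) and Xu et al. (2026) give minimax rates when the domains share a regression function. Zhou and Yang, and Zamolodtchikov, show that two samples together can beat the rate of either one. Reeve et al. (2021) and Cai and Pu (2024) allow drift, for classes of designs satisfying regularity conditions. To our knowledge, no earlier result determines the risk for each configuration of designs under average drift and unknown reliability.

**Selection of sources.** Unknown source quality is studied by Konstantinov and Lampert (2019), Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026). Our $\omega$ adapts the modulus of Donoho (1994) and its extension to unions of convex classes by Cai and Low (2004), both developed for linear functionals. We use the tournament of Birgé (2006) with Scheffé-type comparisons (Devroye and Lugosi, 2001). Our residual constraints are in the spirit of Davies and Kovac (2001), and Lemma B.3 is an analogue of the lemma of Stone (1977).

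## 3 PROBLEM SET-UP

Domain $0$ is the target and domains $1,\dots,T$ are sources. Domain $t$ supplies $n_t\ge2$ i.i.d. pairs in $\mathcal Z\times\mathcal Y=[0,1]^r\times[0,1]^q$, with
$$Z^{(t)}_i\sim\mu_t,\qquad Y_i^{(t)}\mid Z_i^{(t)}=z\ \sim\ P^{(t)}_z .$$
The domains are independent and $n=\sum_{t=0}^Tn_t$. The designs $\mu_t$ are arbitrary Borel probability measures and may be mutually singular.

As in Zhu et al., the assumptions and the loss refer to the representation $Z$. We condition on the encoder, so a learned encoder must be fitted on separate data. Every probability kernel is realized by a generator driven by independent noise (Kallenberg, 1997). It therefore suffices to estimate $P=P^{(0)}$.

We assume $P\in\mathcal P$, where $\mathcal P$ is one of
$$\mathcal P_W=\{P:W(P_z,P_{z'})\le L|z-z'|\},\qquad \mathcal P_{TV}=\{P:\mathrm{TV}(P_z,P_{z'})\le L|z-z'|\},$$
with $L>0$ known. Note that $\mathcal P_{TV}\subset\mathcal P_W$. These classes correspond to Assumptions 6 and 5 of Zhu et al., respectively. Source kernels need only be measurable.

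**Similarity Measure.** For $h\in[0,1]^T$, with the convention $h_0=0$, let $\Theta(h)$ be the model in which $P\in\mathcal P$ and
$$\int W(P^{(t)}_z,P_z)\,\mu_t(dz)\le h_t,\qquad t=1,\dots,T. \tag{1}$$
The value $h_t=1$ leaves source $t$ unrestricted. A reliable set $S$ with tolerance $\bar h$ corresponds to $h_t=\bar h$ on $S$ and $h_t=1$ elsewhere. An unknown $S$ thus corresponds to a set $\mathcal H$ of at most $2^T$ vectors.

**Risk.** Fix $p\in[1,\infty]$ and a probability measure $\nu$ on $\mathcal Z$, and write $\|\cdot\|=\|\cdot\|_{L^p(\nu)}$. With the designs held fixed, define
$$\mathcal L(Q,P)=\big\|z\mapsto W(Q_z,P_z)\big\|,\qquad \mathfrak M(\mathcal H)=\inf_{\hat P}\ \max_{h\in\mathcal H}\ \sup_{\Theta(h)}\mathbb E\,\mathcal L(\hat P,P).$$
The loss of Zhu et al. is the case $p=1$, $\nu=\mu_0$, because their bounded Lipschitz metric is equivalent to $W$ on a cube.

## 4 ORACLE TRANSFER

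Suppose first that $h$ is known. We attach to each class a set $\mathcal T$ of response resolutions and a threshold $\kappa_\tau(\rho)$, which is roughly the number of observations needed for accuracy $\rho$ at resolution $\tau$:
$$\mathcal P_W:\quad \mathcal T=\{1\},\quad\kappa_1(\rho)=\rho^{-(q\vee2)};$$
$$\mathcal P_{TV}:\quad \mathcal T=\{2^{-j}:j\ge0,\ 2^{jq}\le n\},\quad\kappa_\tau(\rho)=\tau^{-q}\rho^{-2}.$$

Let $\mathcal B(h)$ be the set of *drift profiles* $b=(b_0,\dots,b_T)$. These are Borel functions from $\mathcal Z$ to $[0,1]$ with $b_0=0$ and $\int b_t\,d\mu_t\le h_t$. Define
$$\rho_{b,\tau}(z)=\inf\Big\{\rho>0:\ \sum_{t=0}^Tn_t\,\mu_t\big(B(z,\rho)\cap\{b_t\le\rho\}\big)\ge\kappa_\tau(\rho)\Big\},$$
$$\Omega(h)=\max_{\tau\in\mathcal T}\ \tau\sup_{b\in\mathcal B(h/\tau)}\|\rho_{b,\tau}\|. \tag{2}$$
An observation counts toward accuracy $\rho$ at $z$ only if both its distance from $z$ and its drift are at most $\rho$. The supremum places the drift where it does the most harm.

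Two factors record the logarithmic losses:

- $\Lambda_1=1$ for $\mathcal P_W$ with $q\ne2$, and $\Lambda_1=\log(en)$ otherwise.
- $\Lambda_2=\log(T+2)$ for $\mathcal P_W$ with $q\ge3$, and $\Lambda_2=\log^2(en)$ otherwise.

**Theorem 4.1** *For all designs, sample sizes, $h$, $p$ and $\nu$, we have $\mathfrak M(\{h\})\ge c\,\Omega(h)$. If $p=1$, then also $\mathfrak M(\{h\})\le C\Lambda_1\Omega(h)$.*

The estimator in this theorem uses the designs and $\nu$. The next one uses neither.

Let $\varphi_{j,v}$ be the multilinear hat functions at the vertices $v\in2^{-j}\mathbb Z^q\cap\mathcal Y$, and set $H_j(\sigma)=\frac12\sum_v|\int\varphi_{j,v}\,d\sigma|$. Define seminorms by $[\sigma]_1=\|\sigma\|_{KR}$ for $\mathcal P_W$ and by $[\sigma]_{2^{-j}}=H_j(\sigma)$ for $\mathcal P_{TV}$.

Call $Q\in\mathcal P$ *$s$-consistent* if, for each $t$ and $\tau$, there are slacks $e_1,\dots,e_{n_t}\ge0$ with $\sum_ie_i\le s\,n_th_t/\tau$ such that
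$$\Big[\sum_{i:Z_i^{(t)}\in D}\big(\delta_{Y_i^{(t)}}-Q_{Z_i^{(t)}}\big)\Big]_\tau\le s\,\ell_D\big(N_D+\kappa_\tau(\ell_D)\big)+\sum_{i:Z^{(t)}_i\in D}e_i \tag{3}$$
for all dyadic cubes $D$ with $\ell_D\ge n^{-1/2}/2$. Here $N_D$ counts the observations of domain $t$ in $D$. Let $\hat P^h$ be a kernel that is $s$-consistent for the smallest possible $s\ge1$. This is a convex program.

Its risk is described by the single-domain radii
$$\varrho_{t,\tau}(z)=\inf\{\rho>0:n_t\mu_t(B(z,\rho))\ge\kappa_\tau(\rho)\}.$$
Let $\mathcal U_\tau(h)$ be the set of 1-Lipschitz functions $u:\mathcal Z\to[0,1]$ with
$$\int(u-\varrho_{t,\tau})_+\,d\mu_t\le h_t/\tau\qquad\text{for }t=0,\dots,T,$$
and put $\bar\Omega(h)=\max_\tau\tau\sup_{u\in\mathcal U_\tau(h)}\|u\|$.

**Theorem 4.2** *On $\Theta(h)$, the estimator $\hat P^h$ satisfies, for every $p$ and $\nu$,*
$$\mathbb E\,\mathcal L(\hat P^h,P)\le C\Lambda_2\,\bar\Omega(h),\qquad\text{and}\qquad \bar\Omega(h)\le4\sqrt{T+1}\;\Omega(h).$$
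*The risk bound remains valid if (1) holds only with $h_t+n^{-2}$ in place of $h_t$.*

**Remark.** For $\mathcal P_W$ with $q\ge3$ and fixed $T$, we obtain $\mathfrak M(\{h\})\asymp\Omega(h)\asymp\bar\Omega(h)$. A single estimator is then minimax for all designs and all these losses at once, including the supremum norm.

## 5 SELECTED TRANSFER

We now know only that $h$ lies in a set $\mathcal H$ with $M$ elements. To compare $h$ with $h'$, we can rely on source $t$ only up to the tolerance $h_t\vee h'_t$.

Define $\omega(h)$ as the supremum of $\|u\|$ over 1-Lipschitz $u:\mathcal Z\to[0,1]$ for which there are $b\in\mathcal B(h)$ and functions $g_t\ge0$ with
$$u\le b_t+g_t\quad\mu_t\text{-a.e. for }t=0,\dots,T,\qquad \sum_{t=0}^Tn_t\int g_t^2\,d\mu_t\le1. \tag{4}$$
Such a discrepancy is hidden partly by drift and partly by noise. The information constraint in (4) is global, whereas that in (2) is local. In particular, $\omega$ does not depend on $q$.

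### 5.1 Selection Criterion

**Stage 1.** Split every sample into halves. On the first halves, compute an oracle estimator $Q^h\in\mathcal P$ for each $h\in\mathcal H$.

**Stage 2.** For each pair $\{h,h'\}$, choose a linear functional $\Phi$ that witnesses $\mathcal L(Q^h,Q^{h'})$. Compute an estimate $\hat\Phi$ of $\Phi(P)$ from the second halves. Lemma B.4 does this by transporting the functional to regions and domains that can be trusted under $h\vee h'$.

The candidate whose value of $\Phi$ is nearer to $\hat\Phi$ wins the pair, with ties broken in a fixed order. The score of a candidate is its largest distance to a candidate that beats it, or zero if there is none. We output a candidate of least score.

### 5.2 Theoretical results

The following is our main theorem.

**Theorem 5.1** *For all designs, sample sizes, finite $\mathcal H$, $p$ and $\nu$,*
$$\mathfrak M(\mathcal H)\ge c\Big(\max_{h\in\mathcal H}\Omega(h)+\max_{h,h'\in\mathcal H}\omega(h\vee h')\Big).$$
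*Conversely, there is an estimator such that, for each $h\in\mathcal H$,*
$$\sup_{\Theta(h)}\mathbb E\,\mathcal L(\hat P,P)\le C\Lambda\,\Omega(h)+C\sqrt{\log(eM)}\,\max_{h'\in\mathcal H}\omega(h\vee h'),$$
*where $\Lambda=\Lambda_1$ if $p=1$ and $\Lambda=\Lambda_2\sqrt{T+1}$ otherwise.*

For an unknown reliable set, $M\le2^T$. Hence, for fixed $T$, the bounds match up to constants on $\mathcal P_W$ with $q\ge3$, and up to a factor $\log^2(en)$ in all other cases.

This estimator uses the designs. For the loss of Zhu et al., we can dispense with both the designs and the tolerances.

**Theorem 5.2** *Let $p=1$ and $\nu=\mu_0$. There is an estimator depending only on the data and on $\mathcal P$ such that, for every $h\in[0,1]^T$,*
$$\sup_{\Theta(h)}\mathbb E\,\mathcal L(\hat P,P)\le C\Lambda_2\,\bar\Omega(h)+C\sqrt{\frac{T\log\log(3n)}{n_0}} .$$
*Moreover, with $d_*=r+(q\vee2)$ for $\mathcal P_W$ and $d_*=\max(r+2,q)$ for $\mathcal P_{TV}$,*
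$$\bar\Omega(h)\le C\min_{0\le t\le T}\big\{n_t^{-1/d_*}+h_t+W(\mu_t,\mu_0)\big\}. \tag{5}$$

**Remark 1.** The setting of Zhu et al. is contained in $\mathcal P_{TV}$. Take $T$ fixed and $n$ polynomial in $n_0$. The choice $t=0$ in (5) already improves their $n_0^{-1/(r+q)}$ polynomially for every $q\ge3$. A reliable source with an aligned design replaces $n_0$ by $n_t$ in this term. At $q=2$ the two exponents coincide. At $q=1$ the exponent $1/(r+1)$ is unattainable in our model, since uniform designs with $n\asymp n_0$ give $\Omega\ge c\,n_0^{-1/(r+2)}$.

**Remark 2.** If $\mathcal H$ allows two disjoint reliable sets, the constant $u=n_0^{-1/2}$ is admissible in (4) for the corresponding $h\vee h'$. For fixed $T$, the last term of Theorem 5.2 is then necessary up to the iterated logarithm.

## 6 EXAMPLES

In this section $\mathcal P=\mathcal P_W$, $q\ge3$, and $\nu=\mu_0$ is uniform. Each source has $n_1\ge n_0$ observations. We write $\varepsilon_t=n_t^{-1/(r+q)}$ and take $0<\bar h\le1$. Constants may also depend on $T$ and on the exponent $\beta$ below.

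### 6.1 Uniform sources

**Proposition 6.1** *Suppose all designs are uniform, and an unknown set of at least $T_0\ge1$ sources has tolerance $\bar h$. Put $V=\min\{\varepsilon_0,\bar h^{1/(1+r)}\}$. Then*
$$\mathfrak M\asymp\varepsilon_1+V\min(1,\bar h/V)^{1/p}+\mathbb 1\{2T_0\le T\}\;n_0^{-\min\{1/2,\,(1+r/p)/(2+r)\}} .$$

With a reliable majority, selection is free. Without one, its cost is parametric for $p\le2$ and rises to $n_0^{-1/(r+2)}$ at $p=\infty$.

### 6.2 A source with a thin region

**Proposition 6.2** *Let $T=1$ and $p=1$, and let $\mu_1$ have density $(1+\beta)z_1^\beta$ with $0<\beta<r+q$. Then*
$$\mathfrak M(\{\bar h\})\asymp\varepsilon_1+\min\big\{\varepsilon_0,\ \bar h^{2/(2+\beta)},\ \varepsilon_0^{\beta/(1+\beta)}\bar h^{1/(1+\beta)}\big\}.$$
*If $\bar h=\varepsilon_0^{1+\beta/2}$ and $n_1$ is large enough given $n_0$, this is of order $\varepsilon_0^{(2+3\beta)/(2+2\beta)}$. In the same regime, every estimator that uses only the target sample, only the source sample, or only the merged sample without domain labels has worst-case risk at least $c\,\varepsilon_0$.*

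For $\beta=2$, the optimal rate is $\varepsilon_0^{4/3}$, while pooling cannot beat $\varepsilon_0$. Identifying the reliable sources and merging their samples is therefore not enough.

## 7 CONCLUSIONS

Two moduli determine the risk of multi-source conditional generation under arbitrary covariate shift, average drift and unknown reliability. The results are conditional on the encoder. They concern statistical risk and make no claim about WGAN training or running time. The sharp dependence on $T$ in Theorem 5.1 remains open, as do the exact logarithmic factors for $\mathcal P_{TV}$ and for $q\le2$.

# Supplementary Materials

## A AN OVERVIEW OF THE ERROR ANALYSIS

The upper bounds in Theorems 4.1 and 5.1 come from games in which the statistician chooses the data to use and an adversary places the drift. The minimax theorem lets the adversary move first, and the best response then produces $\Omega$ or $\omega$. For Theorem 4.2, we show that the entire error function lies in a random multiple of $\mathcal U_\tau(h)$. The lower bounds use drift to erase perturbations of the target from the source samples.

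Throughout, we write $\kappa_\tau(\rho)=m\rho^{-a}$, so that $1\le m\le n$ and $2\le a\le q\vee2$. We drop the index $\tau$ when it is fixed. Let $\lambda=\log(en)$ for $\mathcal P_W$ with $q=2$, and $\lambda=1$ otherwise. Let $\eta=0$ for $\mathcal P_W$ and $\eta=\min\mathcal T$ for $\mathcal P_{TV}$.

Fix a dyadic $\Delta\le n^{-1/2}$, and let $D_k$ be the cubes of side $\Delta$, with centres $x_k$. A *site* is a pair $(t,l)$ with $w_{tl}:=n_t\mu_t(D_l)>0$.

Both classes $\mathcal P$ are compact under uniform $W$-convergence, so the minimizers used here exist and can be chosen measurably. The proofs of Theorems 4.1 and 4.2 need only $n_t\ge1$, so they apply to half-samples.

## B THEORETICAL RESULTS

### B.1 Proofs of the lemmas

**Lemma B.1** *Let $Q,Q'$ be probability measures on $\mathcal Y$.*

1. *We have $[Q-Q']_\tau\le\min\{1,C_1W(Q,Q')/\tau\}$ for a constant $C_1\ge1$, and kernels in $\mathcal P$ are $L$-Lipschitz for $[\cdot]_\tau$.*
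2. *We have $W(Q,Q')\le C\sum_{\tau\in\mathcal T}\tau[Q-Q']_\tau+C\eta$.*
3. *For independent $Y_i\sim Q_i$, $i\le N\le n$, we have $\mathbb E[\sum_i(\delta_{Y_i}-Q_i)]_\tau\le C\lambda\,m^{1/a}N^{1-1/a}$.*

*Proof.* The hat functions of level $j$ are nonnegative, sum to one and are $q2^j$-Lipschitz. At most $2^q$ of them are nonzero at any point. Hence $H_j(Q-Q')\le\min\{\mathrm{TV}(Q,Q'),C2^jW(Q,Q')\}$. This gives part 1 for $\mathcal P_{TV}$. For $\mathcal P_W$, parts 1 and 2 are immediate.

Let $f$ be 1-Lipschitz, normalized so that $|f|\le1/2$, and let $I_jf$ be its multilinear interpolant at level $j$. Then $|f-I_jf|\le2^{-j}$. Also, $I_jf-I_{j-1}f$ is a combination of the $\varphi_{j,v}$ with coefficients at most $2^{1-j}$ in absolute value. Therefore
$$\|\sigma\|_{KR}\le4\sum_{j=0}^J2^{-j}H_j(\sigma)+2^{-J}|\sigma|(\mathcal Y), \tag{6}$$
which gives part 2. By Cauchy–Schwarz,
$$\mathbb E H_j\Big(\sum_i(\delta_{Y_i}-Q_i)\Big)\le\sum_v\Big(\sum_i\mathbb E\varphi_{j,v}(Y_i)\Big)^{1/2}\le(2^j+1)^{q/2}\sqrt N .$$
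This is part 3 for $\mathcal P_{TV}$. For $\mathcal P_W$, insert it in (6) with $2^J\asymp N^{1/a}$. ∎

**Lemma B.2** *The infima defining $\rho_b$ and $\varrho_t$ are attained, and both functions are 1-Lipschitz. Moreover:*

1. *$\Omega$ and $\bar\Omega$ are at least $c\eta$, and $\omega\ge n^{-1/2}$.*
2. *Replacing each $n_t$ by an integer in $[n_t/3,n_t]$ multiplies $\Omega$ and $\bar\Omega$ by at most $\sqrt3$. Also $\bar\Omega(2h)\le2\bar\Omega(h)$.*
3. *$\bar\Omega(h)\le4\sqrt{T+1}\,\Omega(h)$.*

*Proof.* The masses in the definitions are nondecreasing and right-continuous in $\rho$, so the infima are attained. If $\rho$ is feasible at $z$, then $\rho+|z-z'|$ is feasible at $z'$, which gives the Lipschitz property.

We have $n^{-1/2}\le(m/n)^{1/a}\le\rho_b\le1$ and $\varrho_t\ge(m/n)^{1/a}$. At the smallest resolution for $\mathcal P_{TV}$ we have $m>2^{-q}n$. This gives the first claim of part 1, using a constant $u$ for $\bar\Omega$. The second claim follows by taking $u=g_t=n^{-1/2}$ in (4).

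For part 2, the reduction of sample sizes can only shrink $\mathcal T$. It multiplies the radii by at most $\sqrt3$, because $\kappa(\sqrt3\rho)\le\kappa(\rho)/3$. The claims about $\bar\Omega$ follow by dividing $u$ by $\sqrt3$ or by $2$.

For part 3, take $u\in\mathcal U_\tau(h)$ and put $b_t=(u-\varrho_t)_+$ for $t\ge1$. Then $b\in\mathcal B(h/\tau)$, and $u\le\varrho_t+b_t$ holds $\mu_t$-a.e. for all $t\ge0$. Fix $z$ and let $\rho=\rho_b(z)$. For some $t$, the set $E=B(z,\rho)\cap\{b_t\le\rho\}$ has $n_t\mu_t(E)\ge\kappa(\rho)/(T+1)$. Choose $x\in E$ with $u(x)\le\varrho_t(x)+b_t(x)$. With $K=2\sqrt{T+1}$, the ball $B(x,K\rho)$ contains $E$, so $\varrho_t(x)\le K\rho$. Thus $u(z)\le u(x)+\rho\le(K+2)\rho_b(z)$. ∎

The next lemma ensures that no observation is reused too heavily. It requires no doubling condition.

**Lemma B.3** *Suppose $n_t\ge m$. There is a Borel map from points $z$ to dyadic cubes $D(z)$ such that, with $\ell=\ell_{D(z)}$,*
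$$\ell<\varrho_t(z)\le2\ell,\qquad D(z)\subset B(z,3\ell),\qquad n_t\mu_t(D(z))\ge c\,\kappa(\ell),$$
*and*
$$\sup_x\int\frac{\mathbb 1\{x\in D(z)\}}{\mu_t(D(z))}\,\mu_t(dz)\le C. \tag{7}$$

*Proof.* Here $n^{-1/2}\le\varrho_t\le1$. Choose the dyadic $\ell$ with $\ell<\varrho_t(z)\le2\ell$. The ball $B(z,\varrho_t(z))$ meets at most $5^r$ cubes of side $\ell$. Let $D(z)$ be the heaviest of them, with ties broken in a fixed order. Then $n_t\mu_t(D(z))\ge5^{-r}\kappa(2\ell)$, and the first three properties follow. The map has finite range.

The set $E_D=\{z:D(z)=D\}$ meets at most $7^r$ cubes of side $\ell_D$. Each of these lies in $B(z,\ell_D)$ for some $z$ with $\varrho_t(z)>\ell_D$. Hence $n_t\mu_t(E_D)\le7^r\kappa(\ell_D)$.

The cubes in the range that contain $x$ are nested. If $D_*$ is the smallest, all of them satisfy $n_t\mu_t(D)\ge c\kappa(\ell_{D_*})$. The integral in (7) is therefore
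$$\sum_{D\ni x}\frac{\mu_t(E_D)}{\mu_t(D)}\le C\sum_{D\ni x}\Big(\frac{\ell_{D_*}}{\ell_D}\Big)^a\le C. \qquad∎$$

**Lemma B.4** *Let $\zeta$ be a positive measure with $\int u\,d\zeta\le\|u\|$ for all continuous $u\ge0$. Let $f_k:\mathcal Y\to[-\frac12,\frac12]$ be 1-Lipschitz, and put*
$$\Phi(Q)=\sum_k\zeta(D_k)\int f_k\,dQ_{x_k}.$$
*For every $h$ and $x\ge1$, there is an estimator $\hat\Phi$, using $n_t'\ge n_t/3$ observations from each domain, such that on $\Theta(h)$*
$$\mathbb E\exp\Big(\frac{\sqrt x\,|\hat\Phi-\Phi(P)|}{6\,\omega(h)}\Big)\le2e^{Cx}.$$

*Proof.* Write $\omega=\omega(h)$, and note that $\zeta(\mathcal Z)\le1$ and $\Delta\le\omega$.

Consider the following game. The statistician chooses $\pi_{ktl}\ge0$, indexed by cubes $k$ and sites $(t,l)$, with $\sum_{t,l}\pi_{ktl}=\zeta(D_k)$. The adversary chooses $b_{tl},g_{tl}\ge0$ with $\sum_l\mu_t(D_l)b_{tl}\le h_t$ for each $t$ and $\sum_{t,l}w_{tl}g_{tl}^2\le1$. The payoff is
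$$\sum_{k,t,l}\pi_{ktl}\big(|x_k-x_l|+b_{tl}+g_{tl}\big).$$

Given $(b,g)$, the best response pays $\sum_k\zeta(D_k)u(x_k)$, where
$$u(z)=\min_{(t,l)}\big(|z-x_l|+b_{tl}+g_{tl}\big).$$
This function is 1-Lipschitz. It is at most $2$, because all $b_{0l}$ vanish and some $g_{0l}\le1$. For each site, $u\le b_{tl}+g_{tl}+\Delta$ on $D_l$, and $\sum w_{tl}(g_{tl}+\Delta)^2\le4$. So $u/2$ is admissible in (4), after truncating the drift at one. The best response thus pays at most $\|u\|+\Delta\le3\omega$.

The strategy sets are compact and convex, and the payoff is affine in each argument. By the minimax theorem, some plan pays at most $3\omega$ against every $(b,g)$. With $\pi_{tl}=\sum_k\pi_{ktl}$, this means
$$\sum_{k,t,l}\pi_{ktl}|x_k-x_l|+\sum_th_t\max_l\frac{\pi_{tl}}{\mu_t(D_l)}+\Big(\sum_{t,l}\frac{\pi_{tl}^2}{w_{tl}}\Big)^{1/2}\le3\omega. \tag{8}$$

To an observation $(Z,Y)$ of domain $t$ with $Z\in D_l$, attach
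$$X=\frac{\sum_k\pi_{ktl}f_k(Y)}{n_t'\,\mu_t(D_l)}.$$
These variables are independent. The conditional mean of $f_k(Y)$ given $Z\in D_l$ differs from $\int f_k\,dP_{x_k}$ by at most $L(|x_k-x_l|+\Delta)$ plus the $\mu_t$-average of $W(P_z^{(t)},P_z)$ over $D_l$. Summing over observations and using (1) and (8),
$$\Big|\sum\mathbb EX-\Phi(P)\Big|\le C\omega,\qquad\sum\mathbb EX^2\le9\omega^2 .$$

Let $\hat\Phi$ be the sum of the $X$ after clipping each to $[-K,K]$, with $K=3\omega/\sqrt x$. Clipping changes the mean by at most $9\omega^2/K=3\omega\sqrt x$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E\exp\big(\pm(\hat\Phi-\mathbb E\hat\Phi)/(2K)\big)\le e^{x/4}.$$
Since $|\mathbb E\hat\Phi-\Phi(P)|/(2K)\le Cx$, the claim follows. ∎

**Lemma B.5** *Run the tournament of Section 5.1 on candidates $Q^1,\dots,Q^M$ with a pseudometric $\mathcal L$. Let $\alpha\ge0$, and suppose the functional of each pair satisfies*
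$$|\Phi_{ij}(Q^i)-\Phi_{ij}(Q^j)|\ge\mathcal L(Q^i,Q^j)-\alpha,\qquad|\Phi_{ij}(Q)-\Phi_{ij}(P)|\le\mathcal L(Q,P)+\alpha$$
*for $Q\in\{Q^i,Q^j\}$. Then, for every $i$, the output satisfies*
$$\mathcal L(\hat P,P)\le3\mathcal L(Q^i,P)+2\max_{j\ne i}|\hat\Phi_{ij}-\Phi_{ij}(P)|+3\alpha .$$

*Proof.* If $Q^j$ beats $Q^i$, then
$$\mathcal L(Q^i,Q^j)\le2|\Phi_{ij}(Q^i)-\hat\Phi_{ij}|+\alpha\le2\mathcal L(Q^i,P)+2|\hat\Phi_{ij}-\Phi_{ij}(P)|+3\alpha .$$
This bounds the score of $Q^i$. If the output is another candidate, one of the two beats the other. Their distance is then at most the larger of their scores, which is that of $Q^i$. The triangle inequality completes the proof. ∎

### B.2 Proofs of the theorems

**Proof of Theorem 4.1, lower bound.** Fix $\tau$ and $b\in\mathcal B(h/\tau)$. Put $u=\rho_b$ and $\gamma=\min(1/4,L/2)$.

*Step 1: disjoint bumps.* Call a dyadic cube $D$ active if $\ell_D\le1/8$ and it contains a point $z_D$ with $4\ell_D<u(z_D)\le8\ell_D$. There are finitely many active cubes. Put $\phi_D(z)=(1-\mathrm{dist}(z,D)/\ell_D)_+$. Then
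$$u\le8\sum_{D\text{ active}}\ell_D\phi_D .$$

The set $\{\phi_D>0\}$ lies in $B(z_D,2\ell_D)$, where $2\ell_D<u\le10\ell_D$. Colour each active cube by its level and its integer coordinates, all modulo $3$. Within a colour, the sets $\{\phi_D>0\}$ are disjoint. At equal levels this follows from the spacing, and at different levels from the ranges of $u$. There are $3^{r+1}$ colours, so some colour class $\mathcal C$ satisfies
$$\Big\|\sum_{D\in\mathcal C}\ell_D\phi_D\Big\|\ge c\|u\|. \tag{9}$$

*Step 2: target kernels.* For $D\in\mathcal C$, choose a resolution $\theta_D$ and an amplitude $\alpha_D$. Take $(\theta_D,\alpha_D)=(\ell_D,\gamma)$ for $\mathcal P_W$ with $q\ge2$, and $(\theta_D,\alpha_D)=(\tau,\gamma\ell_D)$ otherwise. In all cases,
$$\alpha_D\theta_D=\gamma\tau\ell_D,\qquad\alpha_D^2\theta_D^q\kappa(\ell_D)=\gamma^2 .$$
Partition $\mathcal Y$ into $\theta_D^{-q}$ cubes of side $\theta_D$, indexed by $v$. Let $\psi_{D,v}$ equal $1$ on one half of cube $v$, $-1$ on the other half, and $0$ elsewhere. For signs $\sigma=(\sigma_{D,v})$, let $P^\sigma_z$ have density
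$$1+\sum_{D\in\mathcal C}\alpha_D\phi_D(z)\sum_v\sigma_{D,v}\psi_{D,v}(y).$$
Moving mass within the response cubes shows that
$$W(P^\sigma_z,P^\sigma_{z'})\le\sum_D\alpha_D\theta_D|\phi_D(z)-\phi_D(z')|\le2\gamma|z-z'|,$$
since at most two terms are nonzero. When $\alpha_D=\gamma\ell_D$, the TV distance is likewise at most $\sum_D\alpha_D|\phi_D(z)-\phi_D(z')|\le2\gamma|z-z'|$. Hence $P^\sigma\in\mathcal P$.

*Step 3: source kernels.* Let $P_z^{(t)}$ be uniform if $\phi_D(z)>0$ and $b_t(z)>\ell_D$ for some $D\in\mathcal C$. Otherwise let $P_z^{(t)}=P_z^\sigma$. In the first case the drift is at most $\gamma\tau\ell_D\le\tau b_t(z)$, so (1) holds.

Flipping $\sigma_{D,v}$ affects domain $t$ only on $B(z_D,2\ell_D)\cap\{b_t\le\ell_D\}$. Since $2\ell_D<\rho_b(z_D)$, the total expected number of observations in these sets is below $\kappa(\ell_D)$. The densities are at least $1/2$, so each such observation contributes at most $8\alpha_D^2\theta_D^q$ to the Kullback–Leibler divergence. The total is at most $8\gamma^2\le1/2$. By Pinsker's inequality, the two laws of the data are within $1/2$ in TV.

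*Step 4: Assouad's argument at each point.* Fix $z$ with $\phi_D(z)>0$. Let $\chi_v(y)$ be the distance from $y$ to the complement, in $\mathbb R^q$, of the half-cube $\{\psi_{D,v}=1\}$. Then $\int\chi_v\,dy=c_q\theta_D^{q+1}$ for a constant $c_q>0$. Every sum $\sum_v\pm\chi_v$ is 1-Lipschitz, so any estimator satisfies
$$W(\hat P_z,P^\sigma_z)\ge\sum_v\Big|\int\chi_v\,d\hat P_z-c_q\theta_D^{q+1}\big(1+\alpha_D\phi_D(z)\sigma_{D,v}\big)\Big| .$$
Give $\sigma$ the uniform prior. By Step 3, each term has expectation at least $c_q\theta_D^{q+1}\alpha_D\phi_D(z)/2$. The expected error at $z$ is therefore at least $c\tau\ell_D\phi_D(z)$. Minkowski's inequality and (9) show that the Bayes risk is at least $c\tau\|\rho_b\|$. Take the supremum over $b$ and $\tau$. ∎

**Proof of Theorem 4.1, upper bound.** Let $p=1$. Fix $\tau$ and put $F=\sup_{b\in\mathcal B(h/\tau)}\|\rho_b\|$.

A *pool* $A$ is a nonempty set of sites, and $w_A=\sum_{(t,l)\in A}w_{tl}$. Let $\hat P_A$ be the empirical law of the responses observed at these sites, or the uniform law if there are none. For a profile that is constant on each $D_l$, with values $b_{tl}$, define
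$$c_k(A,b)=\Big(\frac m{w_A}\Big)^{1/a}+\frac1{w_A}\sum_{(t,l)\in A}w_{tl}\big(|x_k-x_l|+b_{tl}\big).$$

Let $\bar b_{tl}$ be the $\mu_t$-average of $[P_z^{(t)}-P_z]_\tau/C_1$ over $D_l$, and zero on null cubes. By Lemma B.1, $\bar b\in\mathcal B(h/\tau)$.

The number of observations in $A$ has mean $w_A$. It is below $w_A/2$ with probability at most $e^{-w_A/8}\le Cw_A^{-1/a}$. Outside this event, for $z\in D_k$,
$$[\hat P_A-P_z]_\tau\le\frac2{w_A}\Big(\Big[\sum\big(\delta_{Y}-P^{(t)}_{Z}\big)\Big]_\tau+\sum\big([P^{(t)}_Z-P_Z]_\tau+L|Z-z|\big)\Big),$$
where the sums run over the observations in $A$. Apply Lemma B.1 conditionally on the covariates, and then Jensen's inequality. This gives
$$\mathbb E[\hat P_A-P_z]_\tau\le C\lambda\big(c_k(A,\bar b)+\Delta\big). \tag{10}$$

Now take any piecewise constant $b\in\mathcal B(h/\tau)$ and any $z\in D_k$, and put $\rho=\rho_b(z)\ge\Delta$. Let $A$ consist of the sites with $b_{tl}\le\rho$ whose cube meets $B(z,\rho)$. Then $w_A\ge\kappa(\rho)$, so $c_k(A,b)\le4\rho$. Hence
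$$\sum_k\nu(D_k)\min_Ac_k(A,b)\le4F .$$
The costs are affine in $b$, which ranges over a polytope. By the minimax theorem, there are distributions $\pi_k$ on pools with
$$\sum_k\nu(D_k)\sum_A\pi_k(A)\,c_k(A,b)\le4F$$
for all such $b$ simultaneously.

Set $\tilde P^\tau_z=\sum_A\pi_k(A)\hat P_A$ on $D_k$. By (10), convexity and $\Delta\le F$,
$$\mathbb E\int[\tilde P_z^\tau-P_z]_\tau\,d\nu\le C\lambda F .$$
Finally, let $\hat P$ minimize $\sum_\tau\tau\int[Q_z-\tilde P_z^\tau]_\tau\,d\nu$ over $Q\in\mathcal P$. The triangle inequality and Lemmas B.1 and B.2 give
$$\mathbb E\,\mathcal L(\hat P,P)\le C\lambda|\mathcal T|\,\Omega(h)+C\eta\le C\Lambda_1\Omega(h). \qquad∎$$

**Proof of Theorem 4.2.** The comparison of $\bar\Omega$ with $\Omega$ is in Lemma B.2. For the risk bound, let $\xi$ be the least integer $s\ge1$ with the following two properties.

- (i) The true kernel $P$ is $s$-consistent.
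- (ii) For all $t,\tau$ with $n_t\ge m$, every cube $D$ in the range of the map of Lemma B.3 with $\ell_D<1/s$ satisfies $N_D\ge n_t\mu_t(D)/2$.

*Step 1: the size of $\xi$.* Fix $t$ and $\tau$, and let $s\ge C\lambda$ with $C$ large.

The variables $d_i=[P^{(t)}_{Z_i}-P_{Z_i}]_\tau$ are independent and lie in $[0,1]$. Since $1/\tau\le n$,
$$\mathbb E\sum_id_i\le C_1n_t(h_t+n^{-2})/\tau\le C_1n_th_t/\tau+C_1 .$$
Using $\mathbb Ee^{d_i}\le e^{2\mathbb Ed_i}$, we get $\sum_id_i\le sn_th_t/\tau+s/2$ except with probability $e^{-s/4}$. On this event there are slacks $0\le e_i\le d_i$ within the budget that satisfy $\sum_i(d_i-e_i)\le s/2$. Because $\ell_D\kappa(\ell_D)\ge1$, this remainder is at most half of the first term on the right of (3).

Next condition on the covariates, and consider $[\sum_{Z_i\in D}(\delta_{Y_i}-P^{(t)}_{Z_i})]_\tau$. It changes by at most one when one response changes. By Lemma B.1, its mean is at most
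$$C\lambda\,\ell_D\,\kappa(\ell_D)^{1/a}N_D^{1-1/a}\le C\lambda\,\ell_D\big(N_D+\kappa(\ell_D)\big).$$
By McDiarmid's inequality and $(N+\kappa)^2\ge4N\kappa$, it exceeds $\frac s2\ell_D(N_D+\kappa(\ell_D))$ with probability at most $\exp(-s^2\ell_D^2\kappa(\ell_D)/2)$. If none of these exceptional events occurs, (i) holds.

A cube in (ii) has $n_t\mu_t(D)\ge c\ell_D^{-2}\ge cs/\ell_D$. By the Chernoff bound, it violates (ii) with probability at most $e^{-cs/\ell_D}$. Over all dyadic cubes,
$$\sum_De^{-cs/\ell_D}=\sum_{j\ge0}2^{jr}e^{-cs2^j}\le Ce^{-cs}.$$

For $\mathcal P_W$ with $q\ge3$ we have $\ell_D^2\kappa(\ell_D)\ge1/\ell_D$, so the same sum controls the McDiarmid terms. Thus $\mathbb P(\xi>s)\le C(T+1)e^{-cs}$ and $\mathbb E\xi\le C\log(T+2)$. In the other cases, $\ell_D^2\kappa(\ell_D)\ge1$ and there are at most $Cn^{2+r/2}$ triples $(t,\tau,D)$ in (3), so $\mathbb E\xi\le C\log(en)$. In all cases, $|\mathcal T|\,\mathbb E\xi\le C\Lambda_2$.

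*Step 2: the error function.* Both $P$ and $\hat P^h$ are $\xi$-consistent. Fix $\tau$ and put $u(z)=[\hat P^h_z-P_z]_\tau$. This function is $2L$-Lipschitz and at most one.

Fix $t$ with $n_t\ge m$, and let $e_i$ be the sum of the slacks of the two kernels. For $D=D(z)$, the two inequalities (3) and Lipschitz continuity give
$$N_Du(z)\le6L\ell_DN_D+2\xi\ell_D\big(N_D+\kappa(\ell_D)\big)+\sum_{Z_i\in D}e_i .$$
If $\ell_D<1/\xi$, property (ii) and Lemma B.3 yield
$$u(z)\le C\xi\varrho_t(z)+\frac2{n_t}\sum_ie_i\,\frac{\mathbb 1\{Z_i\in D(z)\}}{\mu_t(D(z))}.$$
If $\ell_D\ge1/\xi$, the same bound holds because $u\le1\le\xi\varrho_t(z)$. Integrating and using (7),
$$\int(u-C\xi\varrho_t)_+\,d\mu_t\le\frac C{n_t}\sum_ie_i\le C\xi h_t/\tau .$$
If $n_t<m$, then $\varrho_t>1$ and the left side vanishes.

Hence $u/(C\xi)\in\mathcal U_\tau(h)$ for a large enough $C$. Lemmas B.1 and B.2 now give $\mathcal L(\hat P^h,P)\le C\xi|\mathcal T|\,\bar\Omega(h)$, and Step 1 completes the proof. ∎

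**Proof of Theorem 5.1, lower bound.** The first term follows from Theorem 4.1. For the second, let $u,b,g$ satisfy (4) for $h\vee h'$. Put $u_t=\min(u,g_t)$, so that
$$\int(u-u_t)\,d\mu_t\le h_t\vee h'_t .$$

For $w:\mathcal Z\to[0,1]$, let $P[w]_z$ have density $1+\gamma w(z)\,\mathrm{sign}(y_1-\frac12)$, with $\gamma$ as before. The laws $P[w]_z$ and $P[w']_z$ have Wasserstein distance $\gamma|w(z)-w'(z)|/4$ and TV distance $\gamma|w(z)-w'(z)|/2$. Their Kullback–Leibler divergence is at most $2\gamma^2(w(z)-w'(z))^2$.

Consider two hypotheses, with target kernels $P[0]$ and $P[u]$, both in $\mathcal P$. Under the first and second hypothesis respectively, give source $t$ the kernels

- $P[0]$ and $P[u_t]$, if $h_t\le h_t'$;
- $P[u-u_t]$ and $P[u]$, if $h_t>h_t'$.

The first hypothesis lies in $\Theta(h)$ and the second in $\Theta(h')$. In domain $t$ the amplitudes differ by $u_t\le g_t$. This includes $t=0$, where $u_0=u$ holds $\mu_0$-a.e. The divergence between the two laws of the data is therefore at most $2\gamma^2\le1/8$. The targets are at distance $\gamma\|u\|/4$, so Le Cam's two-point bound gives $\mathfrak M(\mathcal H)\ge c\|u\|$. ∎

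**Proof of Theorem 5.1, upper bound.** Build the candidates $Q^h\in\mathcal P$ on the first halves, by Theorem 4.1 if $p=1$ and by Theorem 4.2 otherwise. Both halves have size at least $n_t/3$. By Lemma B.2, $\mathbb E\,\mathcal L(Q^h,P)\le C\Lambda\,\Omega(h)$ on $\Theta(h)$. Condition on the first halves.

For a pair $\{h,h'\}$, the function $v(z)=W(Q^h_z,Q_z^{h'})$ is $2L$-Lipschitz. Choose a measure $\zeta$ as follows.

- If $\|v\|=0$, take $\zeta=0$.
- Otherwise, if $p<\infty$, take $\zeta=(v/\|v\|)^{p-1}\nu$.
- Otherwise take a unit mass at a maximizer of $v$ on the support of $\nu$.

In each case $\int v\,d\zeta=\|v\|$, and $\zeta$ satisfies the hypothesis of Lemma B.4.

Let $f_k$ be a Kantorovich potential with values in $[-\frac12,\frac12]$, so that $\int f_k\,d(Q^h_{x_k}-Q^{h'}_{x_k})=v(x_k)$. Define $\Phi$ as in Lemma B.4. Every point of $D_k$ is within $\Delta/2$ of $x_k$, so the hypotheses of Lemma B.5 hold with $\alpha=L\Delta$.

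Construct $\hat\Phi$ by Lemma B.4, with tolerance $h\vee h'$ and $x=\log(eM)$. If the truth lies in $\Theta(h)$, it lies in $\Theta(h\vee h')$ for every $h'$. Summing the exponential bounds over $h'$ and applying Jensen's inequality gives
$$\mathbb E\max_{h'\ne h}\frac{|\hat\Phi_{hh'}-\Phi_{hh'}(P)|}{\omega(h\vee h')}\le\frac6{\sqrt x}\log\big(2Me^{Cx}\big)\le C\sqrt{\log(eM)} .$$
Lemma B.5 and $\Delta\le\omega$ complete the proof. ∎

**Proof of Theorem 5.2.** Let $\mathcal G$ consist of $0$ and the powers of two in $[n^{-2},1]$. On the first halves, compute the estimator of Theorem 4.2 for every vector in $\mathcal G^T$. The number $M$ of candidates satisfies $\log M\le CT\log\log(3n)$.

Given the true $h$, obtain $\tilde h\in\mathcal G^T$ by rounding coordinates below $n^{-2}$ to zero and rounding the others up. Then $\tilde h_t\le2h_t$ and $h_t\le\tilde h_t+n^{-2}$. By Theorem 4.2 and Lemma B.2, the corresponding candidate has risk at most $C\Lambda_2\bar\Omega(h)$.

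Let $(Z_i,Y_i)_{i\le N}$ be the second half of the target sample. Run the tournament with the pseudometric $\hat{\mathcal L}(Q,Q')=N^{-1}\sum_iW(Q_{Z_i},Q'_{Z_i})$. For each pair use
$$\Phi(Q)=\frac1N\sum_i\int f_i\,dQ_{Z_i},\qquad\hat\Phi=\frac1N\sum_if_i(Y_i),$$
where $f_i$ is a Kantorovich potential for the pair at $Z_i$. Lemma B.5 applies with $\alpha=0$.

Conditionally on the first halves and on the $Z_i$, Hoeffding's inequality bounds the expected maximum in that lemma by $C\sqrt{\log(2M)/n_0}$. Conditionally on the first halves, it gives the same bound for the expected maximum of $|\hat{\mathcal L}(Q,P)-\mathcal L(Q,P)|$ over the candidates. This proves the first claim.

For (5), fix $x\in(0,1]$ and partition $\mathcal Z$ into at most $(2/x)^r$ cubes of side at most $x$. A cube containing a point with $\varrho_t>x$ has $\mu_t$-mass below $\kappa(x)/n_t$. Hence $\mu_t\{\varrho_t>x\}\le2^r(m/n_t)x^{-r-a}$, and integration gives
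$$\int\min(\varrho_t,1)\,d\mu_t\le C\min\big\{1,(m/n_t)^{1/(r+a)}\big\}.$$
Every $u\in\mathcal U_\tau(h)$ is 1-Lipschitz and at most one, so
$$\tau\int u\,d\mu_0\le W(\mu_t,\mu_0)+h_t+C\tau\min\big\{1,(m/n_t)^{1/(r+a)}\big\}.$$

For $\mathcal P_W$ this is (5). For $\mathcal P_{TV}$, the last term is $C\tau\min\{1,(n_t\tau^q)^{-1/(r+2)}\}$. Since $d_*\ge r+2$ and $d_*\ge q$, it is at most $C\tau(n_t\tau^q)^{-1/d_*}\le Cn_t^{-1/d_*}$. ∎

### B.3 Proofs for the examples

By the remark after Theorem 4.2, we may compute with $\bar\Omega$ in place of $\Omega$. A uniform design has $\varrho_t\asymp\varepsilon_t$.

**Proof of Proposition 6.1.** Take any tolerance vector with a nonempty reliable set, and any $u\in\mathcal U_1(h)$. The function $w=(u-C\varepsilon_1)_+$ is 1-Lipschitz, is at most $C\varepsilon_0$, and has integral at most $\bar h$. A nonnegative 1-Lipschitz function of height $y\le1$ has integral at least $cy^{1+r}$. Hence $\|w\|_\infty\le CV$, and interpolation gives $\|w\|_p\le CV\min(1,\bar h/V)^{1/p}$.

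Conversely, $\mathcal U_1(h)$ contains the constant $c\varepsilon_1$ and the function $c\min\{V,(A-|z|)_+\}$, where $A=\min(1,\bar h/V)^{1/r}\ge V$. So $\bar\Omega$ is of the order of the first two terms in the statement, for every nonempty reliable set.

If $2T_0>T$, any two admissible reliable sets intersect. Theorem 5.1 for the singleton $\{h\vee h'\}$, together with Theorem 4.2, gives $\omega(h\vee h')\le C\bar\Omega(h\vee h')$. This has the order just computed.

If $2T_0\le T$, two admissible sets are disjoint. The largest $\omega$ is then the supremum of $\|u\|_p$ over 1-Lipschitz $u:\mathcal Z\to[0,1]$ with $\|u\|_2\le n_0^{-1/2}$. For $p\le2$ this equals $n_0^{-1/2}$. For $p>2$, any such $u$ has $\|u\|_\infty\le Cn_0^{-1/(2+r)}$, so interpolation gives $\|u\|_p\le Cn_0^{-(1+r/p)/(2+r)}$. The cone $(n_0^{-1/(2+r)}-|z|)_+$ attains this order. Theorem 5.1 completes the proof. ∎

**Proof of Proposition 6.2.** For $\rho\le1$ we have $c\rho^rz_1^\beta\le\mu_1(B(z,\rho))\le C\rho^r$. Therefore
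$$c\,\varepsilon_1\le\varrho_1(z)\le C\varepsilon_1z_1^{-\beta/(r+q)},\qquad\int\varrho_1\,dz\asymp\varepsilon_1 .$$

For $u\in\mathcal U_1(\bar h)$, the function $w=(u-\varrho_1)_+$ is 2-Lipschitz, is at most $C\varepsilon_0$, and satisfies $\int wz_1^\beta\,dz\le\bar h$. For $A\le1/2$, its integral over $\{z_1>A\}$ is at most $\bar hA^{-\beta}$. On $\{z_1\le A\}$ we can either use $w\le C\varepsilon_0$ or translate by $A$ in the first coordinate. Together these give
$$\int w\,dz\le2\bar hA^{-\beta}+CA\min(A,\varepsilon_0).$$

Suppose $\bar h\le\varepsilon_0$, and let $A_*\le1$ solve $A_*^{1+\beta}\min(A_*,\varepsilon_0)=\bar h$. Taking $A=A_*/2$ bounds $\int w\,dz$ by a constant times
$$\bar hA_*^{-\beta}=\min\big\{\bar h^{2/(2+\beta)},\ \varepsilon_0^{\beta/(1+\beta)}\bar h^{1/(1+\beta)}\big\}\le\varepsilon_0 .$$
The admissible functions $c\varepsilon_1$ and $c\min\{\varepsilon_0,(A_*-z_1)_+\}$ give the matching lower bound. If $\bar h>\varepsilon_0$, the constant $c\varepsilon_0$ is admissible and every admissible $u$ is at most $C\varepsilon_0$. This proves the rate.

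Now let $\bar h=\varepsilon_0^{1+\beta/2}$. A target-only estimator has the same worst-case risk on $\Theta(\bar h)$ as on $\Theta(1)$. By Theorem 4.1, this is at least $c\varepsilon_0$.

For the other two kinds of estimator, put $u=(\varepsilon_0^{1/2}-z_1)_+$. Then $\int u\,d\mu_1\le\bar h$ and $\int u\,d\mu_0=\varepsilon_0/2$. Take the source kernel $P[0]$ and the target kernel $P[0]$ or $P[u]$, in the notation of the proof of Theorem 5.1. Both hypotheses lie in $\Theta(\bar h)$, their targets are at distance $\gamma\varepsilon_0/8$, and their source samples have the same law.

Under either hypothesis, a target pair has a density $f$ with respect to the law of a source pair. Shuffle one target pair into $n_1$ source pairs. The TV distance between the result and a sample of $n_1+1$ source pairs is
$$\tfrac12\,\mathbb E\Big|\frac1{n_1+1}\sum_{i=1}^{n_1+1}f(Z_i,Y_i)-1\Big|,$$
where the expectation is under the source law. This tends to zero as $n_1\to\infty$ by the law of large numbers in $L^1$. Replacing the $n_0$ target pairs one at a time shows that the TV distance between the merged samples under the two hypotheses also tends to zero. Le Cam's bound then gives risk at least $c\varepsilon_0$ for source-only and merged-sample estimators. ∎
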